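# A short proof of stability for event-triggered output feedback controllers with a waiting time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Abdelrahim, Postoyan, Daafouz and Nešić on event-triggered output feedback with an enforced waiting time. The theorem concerns nonlinear loops with zero-order holds that satisfy a dissipation inequality and a growth bound on the sampling error. For every positive waiting time below an explicit bound, it provides a $\mathcal{KL}$ estimate of the plant and controller states and the completeness of maximal solutions, locally or globally according to the assumptions. The original proof constructs a clock-dependent hybrid Lyapunov function. We show instead that the Lyapunov function of the continuous-time design never reaches a decaying curve. One first-contact argument covers the local and the global case.

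## I. Introduction

An event-triggered controller uses its communication channel only when the sampling error becomes large relative to a measured signal [2]. If that signal is an output rather than the full state, transmissions may accumulate in finite time [3]. Abdelrahim, Postoyan, Daafouz and Nešić [1] prevent this by disabling the trigger for a time $T$ after each transmission. Under Assumption 1 below, they prove an asymptotic stability property for every positive $T$ smaller than the maximum allowable sampling period (MASP) of [4].

Their analysis follows [4], [5] and rests on the function $V(x)+\max\{0,\lambda\zeta(\tau)W^2(e)\}$. Here $V$ comes from the continuous-time design, $W$ measures the sampling error, $\tau$ is a clock, and $\zeta$ solves a Riccati equation with two tuning parameters. The Clarke derivative of this function is estimated in three cases, according to the sign of $\zeta$. The resulting decay rates are merged and turned into a $\mathcal{KL}$ bound by arguments taken from [4]. Completeness is obtained from a viability theorem, and the local statement is addressed afterwards. Later work on robust, dynamic and self-triggered schemes [6], [7], [8] keeps a clock-dependent weight on $W^2$.

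In this paper, we prove the same theorem without constructing a hybrid Lyapunov function. We draw a decaying curve $S(t)$ that starts above $V$ and study the gap $E=S-V$, which does not jump. The ratio $W^2/E$ is small whenever a flow interval begins, and it needs more than $T$ units of time to become large. Thus the gap bounds the error while the trigger is disabled, and the trigger bounds the error the rest of the time. In both situations $\dot E\ge -\mathrm{const}\cdot E$, so the gap never closes. The curve $S$ then supplies the $\mathcal{KL}$ bound. Since we only reason up to the first contact with $S$, the same argument handles local assumptions. We use no stability or existence theorem for hybrid systems, no Clarke calculus, and no result of [1] or [4].

Several ingredients have precedents. The gap $E$ is the *performance residual* of Ong and Cortés [9], who design state feedback triggers that enforce a differential inequality for it. Unlike in [9], the trigger here is given and has no access to $E$, so the inequality has to be proved. Bounding the travel time of a ratio by a scalar quadratic differential inequality is Tabuada's technique for inter-event times [2]; see also [10] for dynamic triggers. We apply it with the gap as the denominator, and use it to obtain stability. Our completion of a square is the one behind the Riccati equation of [4], [5], and the replacement of $L$ by $L+\varepsilon/2$ also appears in [8]. Our contribution is to combine these ideas into a direct proof. Other approaches to waiting times include the switching analysis of [11], for linear systems, and the small-gain framework of [12], for triggers based on $\mathcal L_p$ norms.

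## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and use the usual classes $\mathcal K_\infty$ and $\mathcal{KL}$. The following fact is standard, see [13, pp. 99–100]. It is the chain rule when $U$ is continuously differentiable, and the Appendix contains a proof of the general case.

**Lemma 1.** *Let $U:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and let $F:\mathbb R^n\to\mathbb R^n$ and $m:\mathbb R^n\to\mathbb R$ be continuous. Suppose that $\langle\nabla U,F\rangle\le m$ almost everywhere in an open set $O$. Then every solution of $\dot\xi=F(\xi)$ in $O$ satisfies $\frac{d}{dt}U(\xi(t))\le m(\xi(t))$ for almost all $t$.* □

Hybrid systems are understood as in [14]. A solution $\phi$ is defined on a set $\operatorname{dom}\phi=\bigcup_j I^j\times\{j\}$, where $I^j=[t_j,t_{j+1}]$ and $0=t_0\le t_1\le\cdots$. The last interval, if there is one, may be open on the right. The solution starts in the union of the flow set $C$ and the jump set $D$. On each $I^j$ it is locally absolutely continuous, and for almost all $t$ it lies in $C$ and obeys the flow equation. It passes from $(t_{j+1},j)$ to $(t_{j+1},j+1)$ by a jump from $D$. A solution is *maximal* if it has no proper extension and *complete* if its domain is unbounded.

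## III. Problem statement

We use the model of [1]. The plant and the controller are

$$
\dot x_p=f_p(x_p,\hat u),\quad y=g_p(x_p),\qquad \dot x_c=f_c(x_c,\hat y),\quad u=g_c(x_c,\hat y), \tag{1}
$$

where $\hat y$ and $\hat u$ are held constant between transmissions. Let $x:=(x_p,x_c)$ and $e:=(e_y,e_u):=(\hat y-y,\hat u-u)$, and let $\tau\ge0$ be a clock. A transmission resets $e$ and $\tau$, which gives

$$
\begin{aligned}
(\dot x,\dot e,\dot\tau)&=(f(x,e),\,g(x,e),\,1), &&(x,e,\tau)\in C,\\
(x^+,e^+,\tau^+)&=(x,0,0), &&(x,e,\tau)\in D.
\end{aligned} \tag{2}
$$

With $k(x,\hat y):=(g_p(x_p),g_c(x_c,\hat y))$, the vector fields are $f=(f_p(x_p,\hat u),f_c(x_c,\hat y))$ and $g=-\frac{\partial k}{\partial x}(x,\hat y)f$, evaluated at $\hat y=y+e_y$ and $\hat u=u+e_u$. As in [1], the maps $f$, $g$ and $k$ are continuous, and $k$ is differentiable in $x$, as the definition of $g$ presupposes.

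Along a solution, we write $x(t)$, $e(t,j)$ and $\tau(t,j)$; the index $j$ is not needed for $x$, which does not jump. Since $(\hat y,\hat u)=k(x,\hat y)+e$ is constant on $I^j$,

$$
e(t,j)=e(t_j,j)+k(x(t_j),\hat y)-k(x(t),\hat y),\qquad \hat y=g_p(x_p(t_j))+e_y(t_j,j). \tag{3}
$$

Thus $e(t,j)$ is a fixed continuous function of $(x(t),x(t_j),e(t_j,j))$ that vanishes at the origin. Moreover, $e(t_j,j)$ equals $e(0,0)$ or $0$. Hence $e$ stays bounded as long as $x$ does, and it is uniformly small as long as $x$ and $e(0,0)$ are small. The boundedness part of this observation is also used in [1].

Our aim is to prove the main theorem of [1] directly from (2), (3) and the conditions of the next section.

## IV. Main results

We recall the assumption and the triggering rule of [1], state the theorem, and then explain how the bound on $T$ enters our proof.

**Assumption 1.** *There are locally Lipschitz positive definite functions $V(x)$ and $W(e)$, a continuous function $H(x)\ge0$, continuous positive definite functions $\alpha$ and $\delta$, functions $\underline\alpha,\overline\alpha\in\mathcal K_\infty$, and constants $\gamma,L\ge0$ and $\Delta_x,\Delta_e>0$ such that*

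$$
\underline\alpha(|x|)\le V(x)\le\overline\alpha(|x|), \tag{4}
$$

$$
\langle\nabla V(x),f(x,e)\rangle\le-\alpha(|x|)-H^2(x)-\delta(y)+\gamma^2W^2(e), \tag{5}
$$

$$
\langle\nabla W(e),g(x,e)\rangle\le LW(e)+H(x). \tag{6}
$$

*Inequality (4) holds for all $x$. In the region $|x|\le\Delta_x$, $|e|\le\Delta_e$, inequality (5) holds for all $e$ and almost all $x$, and (6) holds for all $x$ and almost all $e$. The assumption holds globally if (5) and (6) are valid for almost all $x$ and $e$, without restriction on their size.* □

For a waiting time $T>0$, the flow and jump sets are

$$
\begin{aligned}
C&=\{\gamma^2W^2(e)\le\delta(y)\}\cup\{\tau\le T\},\\
D&=\{\gamma^2W^2(e)=\delta(y),\ \tau\ge T\}\cup\{\gamma^2W^2(e)\ge\delta(y),\ \tau=T\}.
\end{aligned} \tag{7}
$$

Consecutive jumps are at least $T$ apart, so $t\ge(j-1)T$ on the domain of any solution. The MASP of [4] is

$$
\mathcal T(\gamma,L):=\begin{cases}\frac1{Lr}\arctan r,&\gamma>L,\\[2pt] \frac1L,&\gamma=L,\\[2pt] \frac1{Lr}\operatorname{arctanh}r,&\gamma<L,\end{cases}\qquad r:=\sqrt{\left|\frac{\gamma^2}{L^2}-1\right|}. \tag{8}
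$$

In the degenerate cases it takes its limiting values: $\pi/(2\gamma)$ if $L=0<\gamma$, and $\infty$ if $\gamma=0$.

**Theorem 1** ([1, Theorem 1]). *Let Assumption 1 hold and let $0<T<\mathcal T(\gamma,L)$. Then there are $\Delta>0$ and $\beta\in\mathcal{KL}$ with the following property. Every solution $\phi=(\phi_x,\phi_e,\phi_\tau)$ of (2), (7) with $|(\phi_x(0,0),\phi_e(0,0))|\le\Delta$ obeys*

$$
|\phi_x(t,j)|\le\beta\big(|(\phi_x(0,0),\phi_e(0,0))|,\,t+j\big)\qquad\forall(t,j)\in\operatorname{dom}\phi, \tag{9}
$$

*and is complete if it is maximal. When Assumption 1 holds globally, one can take $\Delta=\infty$.* □

The three cases of (8) are values of a single integral. The substitution $v=s/(1+Ls)$ gives

$$
\int_0^\infty\frac{ds}{1+2Ls+\gamma^2s^2}=\int_0^{1/L}\frac{dv}{1+(\gamma^2-L^2)v^2}=\mathcal T(\gamma,L), \tag{10}
$$

where $1/L=\infty$ if $L=0$. By monotone convergence, $T<\mathcal T(\gamma,L)$ therefore implies that there is $\varepsilon\in(0,1)$ with

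$$
\int_\varepsilon^{1/\varepsilon}\frac{ds}{Q(s)}>T,\qquad Q(s):=1+(2L+\varepsilon)s+\gamma^2s^2. \tag{11}
$$

In words, a quantity that obeys $\dot z\le Q(z)$ cannot climb from $\varepsilon$ to $1/\varepsilon$ within the waiting time. The proof, given in the Appendix, uses the MASP only through (11).

## V. Linear systems

For linear plants and controllers, the matrix inequality of [1, Section V], when feasible, yields Assumption 1 globally with $V$ and $\alpha$ quadratic and $W(e)=|e|$. In that case $\alpha(|x|)\ge aV(x)$ for some $a>0$, and our argument gives an explicit exponential estimate.

**Proposition 1.** *Let Assumption 1 hold globally, with $\alpha(|x|)\ge aV(x)$ for some $a>0$ and all $x$. Let $T>0$ and $\varepsilon\in(0,1)$ satisfy (11). Then every solution of (2), (7) satisfies, on its domain,*

$$
V(x(t))\le\exp(-\min\{a,\varepsilon\}\,t)\,\big(V(x(0))+W^2(e(0,0))/\varepsilon\big).\qquad\square
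$$

## VI. State feedback controllers

When the whole state is measured, [1] allows a larger triggering threshold. The same proof covers this variant.

**Corollary 1** ([1, Corollary 1]). *Let Assumption 1 hold with $y=x$, let $0<T<\mathcal T(\gamma,L)$ and let $\sigma\in(0,1)$. The conclusions of Theorem 1 remain true when $\delta(y)$ is replaced in (7) by $\sigma(\alpha(|x|)+H^2(x)+\delta(x))$.* □

## VII. Conclusion

We have proved the stability theorem of [1], with its original assumptions and its full range of waiting times, by comparing $V$ with a decaying curve. In this proof, the MASP arises as the escape time of a scalar equation that bounds the ratio of the squared error to the remaining gap.

## Appendix

**Proof of Theorem 1.** Fix $\varepsilon$ as in (11).

*Step 1: the curve.* Define

$$
\rho(s):=\min_x\big\{\alpha(|x|)+\varepsilon|s-V(x)|\big\}. \tag{12}
$$

The minimum is attained because $V$ is radially unbounded. The function $\rho$ is nonnegative and $\varepsilon$-Lipschitz, and it vanishes exactly at $s=0$. Hence the solution $b(s,t)$ of $\dot S=-\rho(S)$, $S(0)=s\ge0$, is unique and exists for all $t\in\mathbb R$. The map $b$ is continuous, strictly increasing in $s$ and zero at $s=0$. It decreases to the only equilibrium, $0$, as $t\to\infty$. The initial height of the curve will be given by the $\mathcal K_\infty$ function

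$$
\kappa(c):=c+\max_{|(x,e)|\le c}\big\{V(x)+W^2(e)/\varepsilon\big\}.
$$

In the global case, set $\Delta=\infty$. Otherwise, by (3) and (4), we can choose $\Delta>0$ so small that any solution with $|e(0,0)|\le\Delta$ satisfies $|x|<\Delta_x$ and $|e|<\Delta_e$ for as long as $V(x)$ has not exceeded $\kappa(\Delta)$.

*Step 2: $V$ stays below the curve.* Take a solution and a number $c>0$ with $|(x(0),e(0,0))|\le c\le\Delta$. Put

$$
S(t):=b(\kappa(c),t),\qquad E(t):=S(t)-V(x(t)).
$$

The function $E$ is locally Lipschitz, and the definition of $\kappa$ gives

$$
E(0)>W^2(e(0,0))/\varepsilon\ge0. \tag{13}
$$

Suppose that $E$ has a first zero $t^*$. On $[0,t^*)$ we have $V(x)<S\le\kappa(c)$, so $(x,e)$ lies in the interior of the region where (5) and (6) hold. By Lemma 1 with $\xi=(x,e)$, their right-hand sides bound $\dot V$ and $\dot W$. Here and below, differential inequalities hold for almost all $t\in[0,t^*)$.

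By (12), $\rho(S)\le\alpha(|x|)+\varepsilon E$. Together with (5), this gives

$$
\dot E\ge-\varepsilon E+H^2+\delta(y)-\gamma^2W^2. \tag{14}
$$

Let $z:=W^2/E$. From (6), (14) and $\delta\ge0$,

$$
\begin{aligned}
\dot z=\frac{2W\dot W}{E}-\frac{W^2\dot E}{E^2}
&\le(2L+\varepsilon)z+\gamma^2z^2+\frac{2WH}{E}-\frac{W^2H^2}{E^2}\\
&=Q(z)-\Big(1-\frac{WH}{E}\Big)^2\le Q(z).
\end{aligned} \tag{15}
$$

Each flow interval begins with $z\le\varepsilon$: by (13) for $j=0$, and because $e$ has been reset for $j\ge1$. Dividing (15) by $Q(z)$ and integrating, we get

$$
\int_\varepsilon^{z(t,j)}\frac{ds}{Q(s)}\le t-t_j\le\tau(t,j).
$$

If $\tau\le T$, then (11) forces $z<1/\varepsilon$, that is, $W^2<E/\varepsilon$. If $\tau>T$, then $\gamma^2W^2\le\delta(y)$ because the solution flows in $C$. In either case,

$$
\gamma^2W^2\le\delta(y)+\gamma^2E/\varepsilon. \tag{16}
$$

Inserting (16) in (14) yields $\dot E\ge-(\varepsilon+\gamma^2/\varepsilon)E$. Therefore

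$$
E(t^*)\ge E(0)\exp\big(-(\varepsilon+\gamma^2/\varepsilon)t^*\big)>0,
$$

a contradiction. Thus $V(x(t))<b(\kappa(c),t)$ along the whole solution.

*Step 3: the estimate.* The inequality $t\ge(j-1)T$ is equivalent to $t\ge\frac{T}{T+1}(t+j-1)$. So Step 2 and (4) give $|x(t)|\le\beta(c,t+j)$, where

$$
\beta(c,s):=\underline\alpha^{-1}\Big(b\big(\kappa(c),\tfrac{T}{T+1}(s-1)\big)\Big).
$$

This function is of class $\mathcal{KL}$ by Step 1. To obtain (9), take $c=|(x(0),e(0,0))|$, or let $c\to0$ if this norm is zero.

*Step 4: completeness.* Suppose that one of these solutions is maximal and has a bounded domain. Then $x$ is bounded by (9) and $e$ is bounded by (3), so their derivatives are bounded too. The solution therefore has a limit $q$ at the end of its last flow interval, and by maximality it attains $q$ there. We have $q\in C$, since $C$ is closed and contains $D$ and all points with $\tau=0$.

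If $q\in D$, a jump extends the solution. If $q\notin D$, then (7) shows that $\tau<T$ or $\gamma^2W^2(e)<\delta(y)$ at $q$. Peano's theorem provides a solution of the flow equation from $q$. The strict inequality persists along it for a short time, so this flow stays in $C$ and extends the solution. Both cases contradict maximality. □

**Proof of Proposition 1.** Let $\nu:=\min\{a,\varepsilon\}$. For $s\ge0$,

$$
\alpha(|x|)+\varepsilon|s-V(x)|\ge\nu\big(V(x)+|s-V(x)|\big)\ge\nu s.
$$

Hence $\rho(s)\ge\nu s$, and $b(s,t)\le s\exp(-\nu t)$ for $t\ge0$. In the global case, Step 2 uses nothing about $S(0)$ except (13). It remains to let $S(0)$ decrease to $V(x(0))+W^2(e(0,0))/\varepsilon$. □

**Proof of Corollary 1.** Use $(1-\sigma)\alpha$ in place of $\alpha$ in (12). The right-hand side of (14) gains the term $\sigma\alpha(|x|)\ge0$, so (15) still holds. In (16), $\delta(y)$ is replaced by the new threshold, which is at most $\sigma\alpha(|x|)+H^2+\delta(x)$. We again obtain $\dot E\ge-(\varepsilon+\gamma^2/\varepsilon)E$. Step 3 is unchanged, and Step 4 applies because the new threshold is continuous. □

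**Proof of Lemma 1.** Let $N$ be a Borel null set such that, on $O\setminus N$, the function $U$ is differentiable and $\langle\nabla U,F\rangle\le m$. Fix an interval $[t',t'']$ in the domain of $\xi$. By Fubini's theorem, for almost every $h\in\mathbb R^n$ we have $\xi(t)+h\notin N$ for almost all $t$. For small such $h$, with $K$ a Lipschitz constant of $U$ near the arc,

$$
\begin{aligned}
U(\xi(t'')+h)-U(\xi(t')+h)&=\int_{t'}^{t''}\langle\nabla U(\xi+h),F(\xi)\rangle\,dt\\
&\le\int_{t'}^{t''}\big(m(\xi+h)+K|F(\xi+h)-F(\xi)|\big)\,dt.
\end{aligned}
$$

Letting $h\to0$ gives $U(\xi(t''))-U(\xi(t'))\le\int_{t'}^{t''}m(\xi)\,dt$. The claim follows at every point where the locally Lipschitz function $U\circ\xi$ is differentiable. □
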